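# A Gaussian–Wasserstein Equivalence for One Round of High-Privacy Federated Learning with Byzantine Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy (LDP) makes federated learning easier to attack, and Wasserstein uncertainty sets have been proposed to model this effect. We identify a Wasserstein model that is valid for every statistical task. Consider one round in which $n$ clients with i.i.d. inputs send pure $\epsilon$-LDP messages, $\epsilon\le1$, and an attacker who sees all messages replaces $f$ of them. We prove that this round is equivalent to observing the mean of a freely chosen feature map, with Gaussian noise of variance $1/(n\epsilon^2)$, under a Wasserstein perturbation of radius $f/(n\epsilon)$. For any fixed total variation error, each model simulates the other with a constant loss in variance and a loss of $O(\sqrt{\ln(en/f)})$ in radius. No factor depends on the task or the dimension. For unequal budgets, one explicit curve determines, up to polylogarithmic factors, which of two allocations is better on all tasks. For estimation over a convex class in any seminorm, the costs of sampling and of the attack add, up to the losses in the equivalence.**

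***Index Terms*—Federated learning, local differential privacy, Byzantine robustness, Wasserstein uncertainty set, privacy budget allocation**

## I. Introduction

In locally private federated learning, each client randomizes its message before the server sees it. The server must then amplify a weak signal, which also amplifies whatever malicious clients insert. Privacy budgets therefore affect both accuracy and robustness.

Shi et al. [1] address this with distributionally robust optimization (DRO). They add Gaussian noise to the data, train against a Wasserstein ball, and divide a paid privacy budget among the clients. Their evidence against attacks is experimental, and their radius does not involve the number of attackers. Their formulation raises two basic questions. Which uncertainty set do privacy and malicious clients actually create? When is one budget allocation better than another?

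We answer both for a round in which each client sends one pure LDP message with budget at most one. The inputs are i.i.d. on an arbitrary finite domain. The attacker sees everything except the server's future coins. The contributions are as follows.

- **Equivalence.** For equal budgets, such a round and a Gaussian observation with Wasserstein uncertainty simulate each other (Theorem 3). Up to constants and the square root of a logarithm, every task depends only on $n\epsilon^2$ and $f/(n\epsilon)$. In particular, with a constant factor more clients, any one-round protocol can be made to tolerate order $\sqrt{n/\ln n}$ attackers.
- **Budget allocation.** For unequal budgets, we give an explicit curve whose domination is sufficient and necessary for one federation to simulate another, up to polylogarithmic factors and over the ranges stated in Theorem 4.
- **Smallest uncertainty set.** For equal budgets, any convex class and any seminorm, the smallest valid radius is the attack-free radius plus a deterministic modulus, up to the losses above (Theorem 5). For the 1-Wasserstein distance in dimension $p\ge3$, the modulus has order $(f/(n\epsilon))^{2/p}$.

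The main obstacle is the dimension. In our protocol, the distance by which an attacker can move the aggregate grows with the dimension. We show that the distance by which it can move the *law* of the aggregate does not.

Section II reviews earlier work and Section III defines the models. Sections IV and V prove the two simulations. Section VI derives their consequences, Section VII evaluates the Wasserstein radius, and Section VIII concludes.

## II. Related Work

### A. Federated Learning with Differential Privacy

Duchi, Jordan and Wainwright [2] identified $n\epsilon^2$ as the effective sample size in many problems. For means with unequal budgets it becomes $\sum_i\epsilon_i^2$ [3]. General reductions relate LDP to statistical queries with polynomial overhead [4], compress messages [5], remove approximate privacy [6], and reduce interaction [7]. Hilbert space factorizations govern non-interactive linear queries [8], and a quadratic exchange rate is known for noisy two-party communication [9]. These results assume honest clients. We borrow the use of public proposals from [4], [5].

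### B. Distributionally Robust Optimization

Farokhi [10] applied Wasserstein DRO to locally private data, and [1] extended this to federations. Nietert, Goldfeld and Shafiee [11] combine Wasserstein uncertainty with outliers. In these works the ball surrounds a data distribution. In our equivalence it surrounds the law of the server's aggregate. The modulus in Theorem 5 follows Donoho's comparison of Gaussian and deterministic noise [12].

### C. Federated Learning with Robustness

The closest work is by Cheu, Smith and Ullman [13]. They found the scale $f/(n\epsilon)$ and nearly optimal one-bit protocols for means, frequencies and testing. Acharya, Sun and Zhang [14] and Chhor and Sentenac [15] treat discrete distributions. The coupling attack in our Theorem 4 follows [13], [14]. Li, Berrett and Yu [16] study contamination before privatization, and Allouah et al. [17] study distributed optimization.

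These papers analyze particular tasks. The sign randomizer that we use also comes from this literature [2], [13]. What we add is that it can simulate an arbitrary one-round protocol, together with that protocol's guarantee under attack.

## III. System Modeling and Problem Formulation

Clients hold independent inputs $X_1,\dots,X_n$ with unknown law $P$ on a finite set $\mathcal X$. An input may be a record or an entire local dataset. We write $P\Phi=\mathbb E_{X\sim P}\Phi(X)$. The letters $C,c$ denote universal positive constants, and $\|\cdot\|$ is the Euclidean norm.

### A. Privacy Budget Model

**Definition 1.** *A randomizer $R$ with a finite message set is $\epsilon$-LDP if $R(y|x)\le e^\epsilon R(y|x')$ for all $x,x',y$.*

An allocation is a vector $\boldsymbol\epsilon\in(0,1]^n$. For a nonempty set $S$ of clients, put
$$v(S)=\sum_{i\in S}\epsilon_i^2,\qquad b(S)=\sum_{i\in S}\epsilon_i,\qquad \bar\epsilon(S)=\max_{i\in S}\epsilon_i .$$

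### B. Attack Model

A procedure on the *federation* $\mathsf F(\boldsymbol\epsilon,f)$, where $0\le f\le n$, has three steps.

1. Using public coins, the server assigns an $\epsilon_i$-LDP randomizer to client $i$, who applies it to $X_i$.
2. An attacker who knows $P$, the coins, the inputs and the messages replaces at most $f$ messages.
3. The server computes an output, possibly using fresh coins.

For equal budgets we write $\mathsf F(n,\epsilon,f)$. Throughout, $\ell=\ln(en/\max\{f,1\})$.

### C. Distributionally Robust Gaussian Model

A procedure on the *channel* $\mathsf G(V,\tau)$ uses public coins to choose a map $\Phi$ from $\mathcal X$ into a Euclidean unit ball of any finite dimension. It receives
$$Y=P\Phi+V^{-1/2}Z+u,\qquad Z\sim N(0,I),\quad \|u\|\le\tau, \tag{1}$$
and computes an output, possibly using fresh coins. The attacker chooses $u$ knowing $P$, the public coins and $Z$, and may randomize. The possible laws of $Y$ thus form the $\infty$-Wasserstein ball of radius $\tau$ around $N(P\Phi,I/V)$. We call $V$ the precision.

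In $\mathsf G((V_m,\tau_m)_{m\le M})$, the server uses $M$ channels simultaneously. Their noises are independent, and the attacker sees all of them.

### D. Problem Formulation

**Definition 2.** *We write $\mathsf A\preceq_\gamma\mathsf B$, and say that $\mathsf B$ simulates $\mathsf A$, if the following holds. For every finite $\mathcal X$ and every procedure $\Pi$ on $\mathsf A$, there is a procedure $\Pi'$ on $\mathsf B$ such that, for every $P$ and every attack on $\Pi'$, some attack on $\Pi$ gives an output law within total variation distance $\gamma$.*

Any guarantee that holds under all attacks then transfers from $\mathsf A$ to $\mathsf B$, losing at most $\gamma$ in probability. The relation is transitive, with errors adding. Our problem is to determine this order.

Errors also add over adaptive rounds that use fresh inputs and have their own limits on corruptions. Indeed, given the earlier outputs, anything else the attacker remembers acts as its private randomness in the new round.

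Below, $\gamma\in(0,1)$ and $\Lambda=C\ln^3(eM/\gamma)$, with $C$ sufficiently large.

## IV. Uncertainty Set Construction and Problem Reformulation

### A. Wasserstein Uncertainty Sets

We use the standard bound
$$d_{\rm TV}\big(N(0,\sigma^2I),N(u,\sigma^2I)\big)\le\frac{\|u\|}{\sigma\sqrt{2\pi}}. \tag{2}$$

**Lemma 1.** *The following operations apply to any channel in a list.*

*(a) $(V',\tau')$ simulates $(V,\tau)$ exactly if $V'\ge V$ and $\tau'\le\tau$.*

*(b) $(V,\tau)$ simulates two channels $(V/2,\sqrt2\tau)$ exactly.*

*(c) $(2V,\tau+\gamma V^{-1/2})$ simulates $(V,\tau)$ with error $\gamma$.*

*(d) A channel with $\tau\ge1$ can be simulated without data.*

*Proof.* For (a), add noise. For (b), query $(\Phi_1,\Phi_2)/\sqrt2$. For (c), add fresh noise of variance $1/(2V)$. Write $u=u'+u''$ with $\|u'\|\le\tau$ and $\|u''\|\le\gamma V^{-1/2}$. By (2), removing $u''$ changes the law by at most $\gamma$. For (d), output pure noise, which corresponds to $u=-P\Phi$. □

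The next lemma shows that choosing among small rotations of a Gaussian vector moves its law by a dimension-free distance.

**Lemma 2.** *Let $G$ and $(G^a)_{a\in\mathcal A}$ be random vectors with $M$ blocks, where $\mathcal A$ is finite, and let $\theta_1,\dots,\theta_M>0$. Suppose that for each $a$ the pairs $(G_m,G^a_m)$, $m\le M$, are independent and distributed as*
$$(N_m,\ N_m\cos\vartheta_m+N'_m\sin\vartheta_m).$$
*Here $N_m,N_m'$ are independent standard Gaussian vectors, and $\vartheta_m\in[0,\theta_m]$ may depend on $a$. Let $\hat a$ be any random index, and let $r>0$. Then $G^{\hat a}$ can be coupled with a standard Gaussian $Z$ so that*
$$\Pr\big[\exists m:\ \|G^{\hat a}_m-Z_m\|>r\theta_m\big]\le|\mathcal A|e^{-r^2/2}.$$

*Proof.* Use the norm $|z|^2=\sum_m\|z_m\|^2/\theta_m^2$, and let $F$ be smooth and 1-Lipschitz for it. We apply the Maurey–Pisier rotation argument [18]. Fix $a$ and set
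$$G_m(t)=N_m\cos(t\vartheta_m)+N_m'\sin(t\vartheta_m).$$
The derivative of $G(t)$ is independent of $G(t)$. Given $G(t)$, the variable $\frac{d}{dt}F(G(t))$ is therefore centered Gaussian, with variance $\sum_m\vartheta_m^2\|\nabla_mF\|^2\le1$. Jensen's inequality over $t\in[0,1]$ gives
$$\mathbb E\,e^{s(F(G)-F(G^a))}\le e^{s^2/2}.$$
By approximation this holds for every 1-Lipschitz $F$. Hence $\Pr[F(G)-F(G^a)>r]\le e^{-r^2/2}$.

Take $F$ to be the distance to a closed set $B$, and let $B^r$ be the closed $r$-neighborhood of $B$. A union bound over $a$ gives
$$\Pr[G^{\hat a}\in B]\le\Pr[G\in B^r]+|\mathcal A|e^{-r^2/2}.$$
Strassen's theorem [19] states that if $\mu(B)\le\nu(B^r)+\delta$ for all closed $B$, then $\mu$ and $\nu$ have a coupling whose distance exceeds $r$ with probability at most $\delta$. This proves the lemma. □

### B. Reformulation as a Gaussian Problem

We now generate arbitrary private messages from (1). We first reduce a message to six biased coins, and then obtain each coin exactly from a Gaussian observation.

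**Lemma 3.** *Let $R$ be $\epsilon$-LDP with $\epsilon\le1$. Fix $x_0\in\mathcal X$, and put $\nu=R(\cdot|x_0)$, $r_y(x)=R(y|x)/\nu(y)$, and*
$$p_0=1-4^{-1/6},\qquad p(y)=\tfrac43p_0\big(Pr_y-\tfrac14\big).$$
*Draw $y_1,\dots,y_7$ independently from $\nu$. Accept each of the first six independently with probability $p(y_s)$. Return the first accepted proposal, or $y_7$ if there is none. The result has the law of $R(X)$ for $X\sim P$.*

*Moreover, $|2p(y)-1|\le0.94$, and $2p(y)-1=a_0+P\phi_y$, where $a_0$ and $\phi_y$ do not depend on $P$ and $|\phi_y|\le\epsilon$.*

*Proof.* Since $r_y\in[e^{-\epsilon},e^\epsilon]$, we have $p(y)\in[0.03,0.68]$. Also $\mathbb E_\nu p=p_0$, so all six proposals fail with probability $1/4$. The output density relative to $\nu$ is
$$\tfrac34\,p(y)/p_0+\tfrac14=Pr_y.$$
Take $a_0=2p_0-1$ and $\phi_y=\frac83p_0(r_y-1)$, and use $e^\epsilon-1\le1.72\epsilon$. □

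The following lemma is a Gaussian analogue of a Bernoulli factory [20]. It uses a random precision level, as in unbiased simulation [21].

**Lemma 4.** *There is a random pair $(\sigma,h)$, with $0<\sigma\le1$ and $h:\mathbb R\to[-1,1]$, such that for an independent $N\sim N(0,1)$,*
$$\mathbb E\,h(a+\sigma N)=a\quad\text{for all }|a|\le0.94,$$
*and $\|\sigma^{-2}\|_{L^q}\le Cq^3$ for all $q\ge1$.*

*Proof.* For $j\ge0$, let $s_j=10^{-6}8^{-j}$ and $t_j=0.95+0.02\cdot2^{-j}$. Let $U_j=a+W(s_j)$ for a Brownian motion $W$. Let $J$ be the first $j$ with $|U_j|\le t_j$. It is finite almost surely because $U_j\to a$.

Given $U_j$, the law of $(U_0,\dots,U_{j-1})$ does not depend on $a$. Neither does the function
$$k_j(z)=\mathbb E[U_0\mathbf 1\{J=j\}\mid U_j=z],$$
and $\sum_j\mathbb E\,k_j(U_j)=\mathbb E\,U_0=a$.

We have $|k_0|\le0.97$. For $j\ge1$, the event $J=j$ forces $|U_j|\le1$ and $|U_{j-1}-U_j|>0.02\cdot2^{-j}$. Cauchy–Schwarz and the Gaussian tail bound give
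$$|k_j|\le2e^{-12\cdot2^j}\le\pi_j:=e^{-2^{j+1}}.$$
Put $\pi_0=1-\sum_{j\ge1}\pi_j>0.97$. Choose $(\sigma,h)=(\sqrt{s_j},k_j/\pi_j)$ with probability $\pi_j$. The moment bound holds because $2^j$ has an exponential tail. □

**Theorem 1.** *Let $S_1,\dots,S_M$ partition the clients. Put $\tilde f=f$ if $f\ge\ln(2/\gamma)$, and $\tilde f=0$ otherwise. Then*
$$\mathsf F(\boldsymbol\epsilon,f)\preceq_\gamma\mathsf G\left(\Big(\Lambda v(S_m),\ \frac{\tilde f}{M\Lambda\, b(S_m)}\Big)_{m\le M}\right).$$

*Proof.* Toss the public coins of the given procedure and condition on them. For each client $i$, draw the proposals of Lemma 3. Index its six coins by $k=(i,s)$. Coin $k$ requires a sign with mean $a_k=a_0+P\phi_k$. Draw independent pairs $(\sigma_k,h_k)$ from Lemma 4.

Within group $m$, define
$$t_k=\frac{\epsilon_i}{\sigma_k},\qquad T_1=\sum_kt_k,\qquad T_2=\sum_kt_k^2,\qquad\lambda_k=\frac12\Big(\frac{t_k}{T_1}+\frac{t_k^2}{T_2}\Big).$$
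Apply Minkowski's and Markov's inequalities with $q=\ln(4M/\gamma)$. Except with probability $\gamma/2$, every group satisfies
$$T_2\le\Lambda v(S_m)/4,\qquad T_1\le\Lambda b(S_m)/12. \tag{3}$$
If (3) fails, the simulator gives an arbitrary output.

Otherwise, query channel $m$ with coordinates $\Phi_k=\sqrt{\lambda_k}\,\phi_k/\epsilon_i$. This map has norm at most one. Without an attack, $a_0+\epsilon_iY_k/\sqrt{\lambda_k}$ is Gaussian with mean $a_k$ and variance
$$\frac{\epsilon_i^2}{\Lambda v(S_m)\lambda_k}\le\frac{\sigma_k^2}{2}.$$
Add fresh noise to raise the variance to $\sigma_k^2$. Apply $h_k$ and draw a sign with the resulting mean. Use these signs in Lemma 3, and pass the messages to the given procedure.

Call the messages obtained with $u=0$ honest. When (3) fails, define them in the same way from independent $N(a_k,\sigma_k^2)$ variables. By Lemmas 3 and 4, they have exactly the joint law of honest messages in the federation.

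Now suppose (3) holds, and condition on all public coins, $Z$ and $u$. The fresh noises are independent and have variances at least $\sigma_k^2/2$. By (2), we can couple attacked and honest signs independently so that sign $k$ differs with probability at most $t_k|u_k|/\sqrt{\lambda_k}$. The expected number of differences in group $m$ is at most
$$\|u\|\Big(\sum_k t_k^2/\lambda_k\Big)^{1/2}\le\sqrt2\,T_1\|u\|\le\frac{\tilde f}{e^2M}.$$
If $\tilde f=0$, nothing differs. Otherwise, Chernoff's bound shows that more than $f$ signs differ with probability at most $e^{-f}\le\gamma/2$.

Each sign affects one message. We have thus coupled the simulated and honest messages so that, with probability at least $1-\gamma$, at most $f$ differ. The attacker in the federation samples from this coupling given the honest messages, and makes the changes whenever there are at most $f$. □

## V. Robust and Private Federated Learning Algorithm

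The reverse simulation needs one bit from each client. By appending a coordinate and deleting it afterwards, we may assume $\|\Phi_m(x)\|=1$ for all $x$.

**Algorithm 1: Implementing Gaussian channels**

**Input:** disjoint nonempty client sets $S_1,\dots,S_M$ and maps $\Phi_1,\dots,\Phi_M$.

1. **Server:** publish an independent standard Gaussian vector $g_i$ for each client.
2. **Client $i\in S_m$:** with probability $\epsilon_i/3$, send $y_i=\operatorname{sign}\langle g_i,\Phi_m(X_i)\rangle$. Otherwise send a uniform sign.
3. **Server:** with $w_i=\epsilon_i/\sqrt{v(S_m)}$ and $V_m=2v(S_m)/(9\pi)$, return
$$Y_m=V_m^{-1/2}\sum_{i\in S_m}w_iy_ig_i .$$

The algorithm is private because $(1+\epsilon_i/3)/(1-\epsilon_i/3)\le e^{\epsilon_i}$.

**Theorem 2.** *For disjoint nonempty sets $S_1,\dots,S_M$,*
$$\mathsf G\big((v(S_m)/15,\ \tau_m)_{m\le M}\big)\preceq_\gamma\mathsf F(\boldsymbol\epsilon,f),\qquad \tau_m=\Lambda\left(\frac1{\sqrt{v(S_m)}}+\frac{f\,\bar\epsilon(S_m)\sqrt\ell}{v(S_m)}\right).$$

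*Proof.* Condition on the coins that select the maps, and run Algorithm 1. For $i\in S_m$, write $\xi_i=\Phi_m(X_i)$ and $N_i=\langle g_i,\xi_i\rangle$. The $N_i$ are independent standard Gaussians, independent of the inputs. Let $y_i$ be the honest bit.

Given $X_i$, the component of $y_ig_i$ orthogonal to $\xi_i$ is standard Gaussian and independent of the component along $\xi_i$. The latter has magnitude $|N_i|$. Multiplying it by an independent uniform sign therefore produces a standard Gaussian vector $G_i$. These vectors are independent, and
$$y_ig_i=G_i+\zeta_i\xi_i,\qquad|\zeta_i|\le2|N_i|,\qquad\mathbb E[\zeta_i\mid X_i]=\frac{\epsilon_i}{3}\sqrt{\frac2\pi}.$$
In particular, $\mathbb E\sum_{i\in S_m}w_i\zeta_i\xi_i=\sqrt{V_m}\,P\Phi_m$.

If the attacker flips the bits in a set $A$, then
$$\sqrt{V_m}(Y_m-P\Phi_m)=G_m^A+D_m-2\sum_{i\in A\cap S_m}w_i\zeta_i\xi_i, \tag{4}$$
where
$$G_m^A=\sum_{i\in S_m}(-1)^{\mathbf 1\{i\in A\}}w_iG_i,\qquad D_m=\sum_{i\in S_m}w_i\big(\zeta_i\xi_i-\mathbb E[\zeta_i\xi_i]\big).$$

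*Sampling term.* For $q\ge2$, symmetrization and the contraction principle give
$$\big(\mathbb E\|D_m\|^q\big)^{1/q}\le4\Big(\mathbb E\Big\|\sum_{i\in S_m}w_iN_i\xi_i\Big\|^q\Big)^{1/q}\le4\sqrt q .$$
The last step holds because, given the inputs, the sum is a Gaussian vector with second moment one. Hence all $\|D_m\|$ are at most $C\sqrt{\ln(eM/\gamma)}$, except with probability $\gamma/3$.

If $f=0$, no other estimate is needed. Otherwise put
$$r^2=4f\ell+2\ln(3/\gamma),\qquad \bar w_m=\bar\epsilon(S_m)/\sqrt{v(S_m)}.$$

*Flipped signal.* There are at most $e^{f\ell}$ sets of size at most $f$, and at most $e^{2f\ell}$ signed sets. A Gaussian union bound gives $\sum_{i\in A}|N_i|\le r\sqrt f$ for all such $A$, except with probability $\gamma/3$. The last term of (4) then has norm at most $4\bar w_mr\sqrt f$.

*Flipped noise.* For fixed $A$, the vectors $G_m^\emptyset$ and $G_m^A$ are jointly Gaussian, each standard, with cross-covariance $(\cos\vartheta)I$. Here $\vartheta\in[0,\pi]$ satisfies
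$$\sin^2(\vartheta/2)=\sum_{i\in A\cap S_m}w_i^2\le f\bar w_m^2 .$$
Thus $\vartheta\le\pi\bar w_m\sqrt f$. Different groups are independent. Apply Lemma 2 to the set $\hat A$ chosen by the attacker. It couples $G^{\hat A}$ with a standard Gaussian $Z$ so that all $\|G_m^{\hat A}-Z_m\|$ are at most $\pi\bar w_mr\sqrt f$, except with probability $\gamma/3$.

Extend this coupling to the remaining variables by conditioning on $G^{\hat A}$. Since $r\sqrt f\le Cf\sqrt{\ell\ln(e/\gamma)}$, equation (4) gives
$$Y_m=P\Phi_m+V_m^{-1/2}Z_m+u_m,$$
with all $\|u_m\|\le\tau_m$ except with probability $\gamma$. The attacker in the Gaussian model samples $u$ given $Z$, and uses zero if a bound fails. Finally, $V_m\ge v(S_m)/15$, so Lemma 1(a) applies. □

## VI. Theoretical Analysis

### A. Privacy and Robustness Analysis

**Theorem 3.** *Let $\epsilon\le1$, $V=n\epsilon^2$ and $\tau=f/(n\epsilon)$. There is a constant $C_\gamma$, depending only on $\gamma$, such that*
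$$\mathsf G\Big(\frac V{C_\gamma},\ C_\gamma\tau\sqrt\ell\Big)\ \preceq_\gamma\ \mathsf F(n,\epsilon,f)\ \preceq_\gamma\ \mathsf G\Big(C_\gamma V,\ \frac{\tau+V^{-1/2}}{C_\gamma}\Big).$$
*If $f\ge\sqrt n+\ln(2/\gamma)$, one can take $C_\gamma=O(\ln^3(e/\gamma))$.*

*Proof.* Apply Theorems 1 and 2 with one group and error $\gamma/2$. On the left, Lemma 1(a) and (c) remove the term $\Lambda V^{-1/2}$ from the radius, at a constant cost in precision. On the right, Lemma 1(c) adds a constant multiple of $V^{-1/2}$ to the radius. This also covers the case $\tilde f=0$, in which $\tau\le\ln(4/\gamma)V^{-1/2}$.

Under the last hypothesis, $V^{-1/2}\le\tau$, and Theorems 1 and 2 with error $\gamma$ give the claim directly. □

**Corollary 1.** *For $\epsilon,\epsilon'\le1$, we have $\mathsf F(n,\epsilon,f)\preceq_{2\gamma}\mathsf F(n',\epsilon',f')$ whenever*
$$n'\epsilon'^2\ge C_\gamma^2\,n\epsilon^2\qquad\text{and}\qquad C_\gamma^2\,\frac{f'\sqrt{\ell'}}{n'\epsilon'}\le\frac{f+\sqrt n}{n\epsilon},$$
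*where $\ell'=\ln(en'/\max\{f',1\})$.*

*Proof.* Combine the two sides of Theorem 3 using Lemma 1(a). □

Up to these factors, dividing the budget by $k$ has the same effect on every task as dividing the number of clients by $k^2$ and multiplying the malicious fraction by $k$. Taking $f=0$ and $\epsilon'=\epsilon$ shows that order $\sqrt{n/\ln n}$ attackers cost only a constant factor in clients.

### B. Privacy Budget Allocation

With unequal budgets, a few clients with large budgets may supply precision while many clients with small budgets supply robustness. For a nonempty $S$, define
$$\operatorname{err}(S)=\max\Big\{\frac1{\sqrt{v(S)}},\ \frac{f\,\bar\epsilon(S)}{v(S)}\Big\}.$$
The *precision curve* of the federation is
$$\mathcal V(\alpha)=\max\{v(S):\operatorname{err}(S)\le\alpha\},$$
with value zero if no set qualifies. It can be computed by sorting, since only the sets $\{i:\epsilon_i\le s\}$ need be considered.

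**Theorem 4.** *Let $\mathsf F,\mathsf F'$ have $n,n'$ clients, budgets at most one, and curves $\mathcal V,\mathcal V'$. Fix $\gamma\le1/5$, and let $L=C'_\gamma\ln^3(n+n')$ with $C'_\gamma$ sufficiently large.*

*(i) If $\mathcal V(1)>0$ and $\mathcal V'(\alpha/L)\ge L\,\mathcal V(\alpha)$ for all $\alpha\le L$, then $\mathsf F\preceq_\gamma\mathsf F'$.*

*(ii) If $\mathsf F\preceq_\gamma\mathsf F'$, then $\mathcal V'(L\alpha)\ge\mathcal V(\alpha)/L$ for all $\alpha\le1/L$.*

*Proof of (i).* Sort the budgets of $\mathsf F$ increasingly, and let $E_i=\sum_{j\le i}\epsilon_j^2$. Partition the clients into
$$S_0=\{i:E_i\le4\},\qquad S_m=\{i:2^{m+1}<E_i\le2^{m+2}\}\quad(m\ge1).$$
There are $M\le1+\log_2n$ nonempty groups.

For each nonempty group with $m\ge1$, let $U_m$ be the union of the earlier groups. Then
$$v(U_m)\ge2^m,\qquad b(S_m)\le2^{m+2}/\bar\epsilon(U_m).$$
Put $\alpha_m=\operatorname{err}(U_m)$ and $\alpha_0=1$. For every $m$ we have $\mathcal V(\alpha_m)\ge2^m$.

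Apply Theorem 1 with error $\gamma/3$. For $m\ge1$, a channel of precision $4\Lambda2^m$ and radius $\tilde f\bar\epsilon(U_m)/(4M\Lambda2^m)$ suffices. For $m=0$, use precision $4\Lambda$ and radius zero. Next apply Lemma 1(c) to each channel with error $\gamma/(3M)$. This gives
$$\mathsf F\preceq_{2\gamma/3}\mathsf G\big((8\Lambda2^m,\ \alpha_m/L_1)_m\big),\qquad L_1=CM\Lambda^{3/2}/\gamma. \tag{5}$$
The case $\tilde f=0$ is included, since then $\alpha_m\le\Lambda2^{-m/2}$. Discard the channels with $\alpha_m\ge L_1$, using Lemma 1(d).

We have $L\ge L_1$. For each remaining $m$, the hypothesis therefore gives a set $S_m'$ in $\mathsf F'$ with
$$v(S_m')\ge L2^m,\qquad \operatorname{err}(S_m')\le\alpha_m/L.$$
To make these sets disjoint, let the channels take turns. Each takes the available client of largest budget in its own set. At most $M$ clients disappear per cycle, so channel $m$ retains squared budget at least
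$$(v(S'_m)-M)/M\ge v(S_m')/(2M).$$
Its value of $\operatorname{err}$ grows by a factor of at most $2M$.

By Theorem 2 with error $\gamma/3$, the federation $\mathsf F'$ supplies channels of precision at least $L2^m/(30M)$ and radius at most $4M\Lambda\sqrt{\ell'}\alpha_m/L$. Our choice of $L$ exceeds $CM^2\Lambda^{5/2}\sqrt{\ell'}/\gamma$, so these channels simulate those in (5). □

*Proof of (ii).* Let $v=\mathcal V(\alpha)>0$, so that $\alpha^2v\ge1$. Set $d=\lceil\alpha^2v\rceil$ and $a=C\alpha\sqrt\ell\le1$, with $C$ large. For $\theta\in\{\pm1\}^d$, let $P_\theta$ be the product law on $\{\pm1\}^d$ with mean $a\theta$. The task is to recover $\theta$.

By Theorem 2 with error $0.01$, the federation $\mathsf F$ simulates a channel $(v/15,\tau)$ with $\tau=O(\alpha\sqrt\ell)$. Query $x/\sqrt d$ and output the signs of $Y$. A coordinate can be wrong only if its noise or its perturbation has magnitude at least $a/(2\sqrt d)$. The expected fraction of errors is thus at most
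$$\frac{60d}{va^2}+\frac{4\tau^2}{a^2}\le0.01.$$
Hence $\mathsf F'$ has a procedure whose expected error fraction is at most $0.22$ under every attack.

Take $\theta$ uniform, and let $P_0$ be the uniform law. For $|h|\le1$, the Fourier expansion gives
$$\mathbb E_\theta(P_\theta h-P_0h)^2=\sum_{I\ne\emptyset}a^{2|I|}\hat h(I)^2\le a^2.$$
Let $R_jP$ denote the message law of client $j$ in $\mathsf F'$, given the public coins. The function $R_j(y|\cdot)/(R_jP_0)(y)-1$ is bounded by $1.72\epsilon'_j$. Therefore
$$\mathbb E_\theta\,\chi^2(R_jP_\theta\,\|\,R_jP_0)\le3a^2\epsilon_j'^2,\qquad\mathbb E_\theta\,d_{\rm TV}(R_jP_\theta,R_jP_0)\le a\epsilon_j'. \tag{6}$$

Sort the budgets of $\mathsf F'$ increasingly, and write $E_j'=\sum_{i\le j}\epsilon_i'^2$. Let $k\ge0$ be minimal with $\sum_{j>k}\epsilon_j'\le0.01f'/a$. Using independent optimal couplings, the attacker changes the message law of each client $j>k$ to $R_jP_0$. By (6), this needs more than $f'$ changes with probability at most $0.01$.

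If all these changes are made, the expected error fraction is at most $0.23$. Fano's inequality, applied to each coordinate, shows that the messages carry at least $d/7$ nats about $\theta$. By (6), they carry at most $3a^2E_k'$. Thus $k\ge1$ and
$$E_k'\ge d/(21a^2). \tag{7}$$

Minimality of $k$ gives $\sum_{j\ge k}\epsilon_j'>0.01f'/a$. Since $E'_k\ge1/21$, we also have
$$\sum_{j\ge k}\epsilon_j'^2/E_j'\le1+\ln(21n').$$
Hence some $j\ge k$ satisfies $f'\epsilon_j'/E_j'\le Ca\ln(en')$. By (7), the set $\{1,\dots,j\}$ has $\operatorname{err}\le L\alpha$ and squared budget at least $v/L$. □

The proof of (ii) uses only the recovery of a mean. Thus, with the slack in Theorem 4, a federation that is better at recovering means in every dimension is better at every task.

### C. Utility Analysis

DRO needs a small ball that contains $P$. Let $\mathcal P$ be a convex class of distributions, and let $\|\cdot\|_*$ be any seminorm on signed measures. Examples are total variation, the 1-Wasserstein distance, and the largest difference in risk over a class of losses.

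Let $\rho(n,\epsilon,f)$ be the infimum of the radii $\alpha$ for which some procedure on $\mathsf F(n,\epsilon,f)$ returns a signed measure $\hat P$ with
$$\Pr\big[\|\hat P-P\|_*\le\alpha\big]\ge0.9$$
for every $P\in\mathcal P$ and every attack. Define the modulus
$$\omega(t)=\inf_\Phi\ \sup\big\{\|P-Q\|_*:\ P,Q\in\mathcal P,\ \|P\Phi-Q\Phi\|\le t\big\},$$
where $\Phi$ ranges over maps into Euclidean unit balls. Convexity gives $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

**Theorem 5.** *Let $\epsilon\le1$, $n\ge C$ and $\tau=f/(n\epsilon)$. For every convex class and every seminorm,*
$$c\big[\rho(n,\epsilon,0)+\omega(\tau)\big]\le\rho(n,\epsilon,f)\le C\big[\rho(\lfloor n/C\rfloor,\epsilon,0)+\omega(\tau\sqrt\ell)\big].$$

*Proof.* Write $V=n\epsilon^2$.

*Lower bound.* Suppose radius $\alpha$ is attainable. By Theorem 3, it is attainable with probability $0.89$ on a channel of radius $t=c(\tau+V^{-1/2})$, using a random map $\Phi$. Let $\bar\Phi$ be a map with Gram matrix $\mathbb E\langle\Phi(x),\Phi(x')\rangle$.

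If $\|P\bar\Phi-Q\bar\Phi\|\le t/2$, then $\|P\Phi-Q\Phi\|\le t$ with probability at least $3/4$. In that event, an attacker can make $P$ look exactly like $Q$. Some output is therefore within $\alpha$ of both, so $\|P-Q\|_*\le2\alpha$. This proves
$$\rho(n,\epsilon,f)\ge c\,\omega(\tau+V^{-1/2}). \tag{8}$$
Also $\rho(n,\epsilon,f)\ge\rho(n,\epsilon,0)$, because the attacker may do nothing.

*Upper bound.* By Theorem 3 and Lemma 1(b), the federation simulates two channels $(V_1,\tau_1)$ with error $0.01$, where $V_1=cV$ and $\tau_1=C\tau\sqrt\ell$. Put $s=V_1\tau_1^2$. The first channel will produce a list of candidates, and the second will select one.

Let $\alpha>\rho(\lfloor n/C\rfloor,\epsilon,0)$. Three independent attack-free runs give three candidates, one of which is within $\alpha$ of $P$ with probability at least $0.999$. For large $C$, Theorem 1 implements these runs on $\mathsf G(V_1/2,0)$ with success probability at least $0.998$.

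Send this procedure's query to the first channel. Run its output step $J=\lceil20e^s\rceil$ times, each time adding fresh noise of variance $1/V_1$ to the response. With probability at least $0.996$ over the public coins and channel noise, an unattacked run has conditional success probability at least $1/2$.

The attack shifts the input to each run by at most $\tau_1$. The likelihood ratio between shifted and unshifted inputs, in either direction, has second moment at most $e^s$. By Cauchy–Schwarz, each attacked run then succeeds with probability at least $e^{-s}/4$. The $3J$ candidates therefore include an $\alpha$-accurate one, except with probability $0.004+e^{-5}$.

We select by pairwise tests, in the manner of Le Cam and Birgé [22]. Put $t=30(\tau_1+V_1^{-1/2})$ and fix $w>\omega(t)$. Query the second channel with a map $\Psi$ for which the supremum defining $\omega(t)$ is at most $w$. For a candidate $\mu$, define the convex set
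$$K_\mu=\{Q\Psi:\ Q\in\mathcal P,\ \|Q-\mu\|_*\le\alpha\},$$
and discard $\mu$ if it is empty.

If $\|\mu-\mu'\|_*>2\alpha+w$, then $K_\mu$ and $K_{\mu'}$ are separated by a slab of width $t$. Fix such a slab as a function of the pair. The candidate whose set is on the same side of the middle hyperplane as the second response wins. Return any candidate that loses no test.

For a fixed pair of list positions, consider the event that the second channel's noise has a component of magnitude at least $t/4$ normal to the slab. Without an attack on the first channel, the pair is independent of that noise, so this event has probability at most $2e^{-V_1t^2/32}$. The pair involves at most two runs. Under attack, Cauchy–Schwarz thus bounds its probability by $\sqrt2e^{s-V_1t^2/64}$. The sum over all pairs is at most
$$9J^2\sqrt2\,e^{s-V_1t^2/64}\le0.01.$$

Outside these events, since $\tau_1<t/4$, an accurate candidate wins all its tests. Every candidate that loses no test is then within $3\alpha+w$ of $P$. The total failure probability is below $0.1$.

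Finally, $\omega(t)\le C\omega(\tau\sqrt\ell)+C\omega(V^{-1/2})$. By (8) with $f=0$, the last term is at most a constant times $\rho(\lfloor n/C\rfloor,\epsilon,0)$. □

## VII. Evaluation of the Wasserstein Radius

We compute the modulus for the distance used in [1].

**Proposition 1.** *Let $p\ge3$, let $\mathcal P$ contain all distributions on a regular grid in $[0,1]^p$, and use the distance $W_1$. Then $\omega(t)\le C_pt^{2/p}$ for all $t>0$. If $t\le1$ and the mesh is at most $c_pt^{2/p}$, then also $\omega(t)\ge c_pt^{2/p}$.*

*Proof.* For the upper bound we may assume $t\le1$. Let $\Delta_j$ be the vector of masses of $P-Q$ on the dyadic cubes of side $2^{-j}$. The dyadic transport bound [23] gives
$$W_1(P,Q)\le C_p\Big(2^{-J}+\sum_{j=1}^J2^{-j}\|\Delta_j\|_1\Big).$$
Let $\Phi$ concatenate the cube indicators at levels $j\le J$, with weights $c\,2^{-(J-j)/4}$. If $\|P\Phi-Q\Phi\|\le t$, then $\|\Delta_j\|_1\le Ct\,2^{jp/2+(J-j)/4}$. Hence
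$$W_1(P,Q)\le C_p\big(2^{-J}+t\,2^{J(p/2-1)}\big).$$
Choose $2^{-J}$ of order $t^{2/p}$.

For the lower bound, let $k=\lceil4/t^2\rceil$. Take $k$ pairs of grid points, with all $2k$ points at mutual distance at least $c_pt^{2/p}$. Choose one point from each pair at random. Let $P$ be uniform on the chosen points and $Q$ uniform on the others. For every $\Phi$, we have $\mathbb E\|P\Phi-Q\Phi\|^2\le4/k\le t^2$, while always $W_1(P,Q)\ge c_pt^{2/p}$. □

Let $\beta=f/n\le\epsilon$ be the malicious fraction. By Theorem 5, on a sufficiently fine grid every valid Wasserstein radius is at least of order $(\beta/\epsilon)^{2/p}$, however many clients take part. Adding a term of order $(\beta\sqrt{\ln(e/\beta)}/\epsilon)^{2/p}$ to the attack-free radius suffices, up to constants in the radius and in $n$.

## VIII. Conclusion

For budgets at most one, a round of locally private learning with Byzantine clients is equivalent to a Gaussian observation with Wasserstein uncertainty, up to the factors in Theorems 1–3. The equivalence compares budget allocations across all tasks and separates the cost of an attack from the cost of sampling.

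The results extend to rounds with fresh inputs, but not to adaptive reuse of the same input. They are information-theoretic, and the estimator in Theorem 5 need not be efficient. We have not determined whether the factor $\sqrt\ell$ is necessary.
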